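\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\ath}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title[A Phase Transition for Tensor Learning]{A First-Order Phase Transition for Tensor Learning in Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the difficulty of learning a $k$-spin Ising model depends on its coupling strength $\beta$, for the ferromagnet on a random $d$-regular $k$-uniform hypergraph with $p$ nodes. For all $k\ge3$, $d\ge2$ and all $\beta$ other than the critical value $\beta_c$, recovery of the hypergraph has an all-or-nothing threshold at $c_*(\beta)\log p$ samples, and we compute $c_*$ exactly. If $d\le k$, then $\beta_c=\infty$ and $c_*$ decreases with $\beta$, so low temperature carries no exponential cost. If $d>k$, then $c_*$ decreases up to $\beta_c$, jumps up there by a factor of order at least $16^k/k^2$, and eventually grows like $e^{4\beta(d-1)}/(2k\beta)$. The computational cost moves in the opposite direction at the same point. Statistical query algorithms of constant tolerance need $p^{k/2-1-o(1)}$ queries for every $\beta<\beta_c$, whereas time $O(p^2\log p)$ suffices for every $\beta>\beta_c$.
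\end{abstract}

\maketitle

\section{Introduction}\label{int}
The $k$-spin Ising model describes binary variables that interact in groups of $k$, and the basic learning problem is to find these groups from independent samples. For $k=2$ this problem has a large literature (see, for example, \cite{bms,sw,anand,bresler,vuffray}). For general $k$, Klivans and Meka \cite{km} and Hamilton et al.\ \cite{hkm} recover a bounded-degree model on $p$ nodes from $O(\log p)$ samples in time $p^{O(k)}$, with constants that grow at least exponentially in the coupling strength $\beta$ and the degree $d$. Liu and Mukherjee \cite{lm}, following \cite{lmb}, analyzed the interaction screening and pseudolikelihood estimators of the interaction tensor. Under a restricted eigenvalue assumption, their sample size is proportional to $d^2e^{4\beta d}\log\binom{p-1}{k-1}$. Worst-case examples account for both costs. Some exponential dependence on $\beta d$ is necessary \cite{sw}, and a single hyperedge already encodes a sparse parity with noise \cite{km,hkm}.

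These examples do not tell us what happens on a typical hypergraph. For $k=2$, Bento and Montanari \cite{bm} found that several low-complexity algorithms break down at a coupling strength related to, but different from, the critical point of the model. Liu and Mukherjee proposed their exponential factor as an explanation for the poor behavior at low temperatures, and illustrated it by simulations on regular hypergraphs. This raises three questions. Is the exponential cost really present on a typical regular hypergraph? If so, where does it begin? And does the critical point play any exact role?

We answer these questions for the ferromagnetic model with $k\ge 3$. The exponential cost is present if and only if $d>k$. In that case the optimal sample size jumps upwards exactly at the ferromagnetic critical point $\beta_c$, and the computational barrier disappears at the same point.
\begin{center}\small
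\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
 & $\beta<\beta_c$ (all $\beta$, if $d\le k$) & $\beta>\beta_c$\\ \hline
samples$/\log p$ & $\frac{k-1}{\beta\tanh\beta-\log\cosh\beta}$ & jumps at $\beta_c$; $\sim\frac{e^{4\beta(d-1)}}{2k\beta}$ as $\beta\to\infty$\\
computation & $\ge p^{k/2-1-o(1)}$ statistical queries & time $O(p^2\log p)$
\end{tabular}
\end{center}
Thus the two worst-case costs occur on opposite sides of the phase transition. In contrast with the pattern observed in \cite{bm}, long-range order is what allows a low-complexity algorithm to succeed.

\subsection{The Hypergraph Recovery Problem}
Fix $k\ge3$, $d\ge2$ and $\beta>0$, and let $p\to\infty$ with $m:=pd/k$ an integer. Let $G$ be a uniformly random simple $d$-regular $k$-uniform hypergraph on $[p]$, identified with its set of $m$ hyperedges. With $\chi_S(\bm x):=\prod_{v\in S}x_v$, the model is
\begin{equation}\label{model}
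\p_G(\bm x):=\frac1Z\exp\Big(\sum_{e\in G}J_e\,\chi_e(\bm x)\Big)\qquad(\bm x\in\{-1,1\}^p).
\end{equation}
Unless stated otherwise, $J_e=\beta$ for all $e\in G$. (Our $\beta$ is $k!\beta$ in the notation of \cite{lm}.) We write $\la\cdot\ra$ for expectation under $\p_G$, and put $t:=\tanh\beta$ and $M:=\sum_vx_v$. An \emph{estimator} knows $k,d,\beta$, sees $n$ independent samples from $\p_G$, and outputs a family $\hat G$ of at most $m$ sets of size $k$. Its \emph{overlap} is $\E|\hat G\cap G|/m$.

The answer involves one law on $\{-1,1\}^k$. For an exchangeable law $\nu$ on this set, let $H_j(\nu)$ be the entropy of $j$ coordinates, let $\nu[\cdot]$ denote expectation, and define
\[
I(\nu):=kH_1(\nu)-H_k(\nu),\qquad B_\beta(\nu):=H_1(\nu)+\frac dk\big(\beta\,\nu[\chi]-I(\nu)\big),
\]
where $\chi(\bm s):=s_1\cdots s_k$. These are the total correlation and the Bethe free energy. For $|y|<1$ let $\nu_{\beta,y}(\bm s)\propto e^{\beta\chi(\bm s)}\prod_i(1+ys_i)$, and define
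\[
\beta_c:=\sup\big\{\beta: B_\beta(\nu_{\beta,y})\le B_\beta(\nu_{\beta,0})\text{ for all }y\in[0,1)\big\}.
\]
Put $y(\beta):=0$ if $\beta<\beta_c$. If $\beta>\beta_c$, let $y(\beta)$ be the largest fixed point of
\[
f(y):=\tanh\big((d-1)\ath(ty^{k-1})\big).
\]
Finally, set
\begin{equation}\label{cstar}
\nu_\beta:=\nu_{\beta,y(\beta)},\qquad c_*(\beta):=\frac{k-1}{I(\nu_\beta)}.
\end{equation}
Logarithms are natural, $D$ is relative entropy, and distances between laws are in total variation. We write ``whp'' for ``with probability tending to $1$''. Constants $c,C>0$ may depend on $k,d,\beta$ unless they are called universal.

\subsection{Related Work on Diluted Ferromagnets and Sharp Thresholds}
Franz et al.\ \cite{franz} derived the first-order transition of the $3$-spin model on random regular hypergraphs by the replica method, and noted its absence at degree $3$. We prove all the facts about the Gibbs measure that we need. In the ordered phase we adapt the interpolation method of \cite{dm,dms} and the extremality argument of Montanari et al.\ \cite{mms}. The Gibbs measure is not stochastically monotone for $k\ge3$, so we use an inequality of Lebowitz \cite{leb} instead.

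The closest earlier result to our paramagnetic threshold is due to Cluzeau and Tillich \cite{ct}, who showed that the number of noisy codewords needed to reconstruct a low-density parity-check code is logarithmic in its length. All-or-nothing transitions are known in sparse regression, tensor PCA and planted subgraph models \cite{rxz,nwz,mnssz}; see also \cite{gsxy}. From this literature we borrow the idea of deducing impossibility from the linear growth of mutual information. Statistical query lower bounds originate in \cite{kearns,fgrvx}. Connections between phases and computational hardness have recently been shown for other learning tasks \cite{kumar,rv}, and Gaitonde et al.\ \cite{gmm} avoid the parity barrier by observing Glauber dynamics. We know of no earlier sharp sample threshold for learning a $k$-spin Ising model with $k\ge3$.

\subsection{Structure of the Paper}
Section \ref{sec:main} starts with two conditions that imply an all-or-nothing threshold, and then states and proves the main theorems. Section \ref{sec:disc} gives an example and discusses the scope of the results. The two conditions are verified for $\beta<\beta_c$ in Appendix \ref{app:para} and for $\beta>\beta_c$ in Appendix \ref{app:ferro}. Appendix \ref{app:tech} contains technical lemmas, which do not depend on the other results.

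\section{Main Results}\label{sec:main}

\subsection{A general criterion for all-or-nothing recovery}
In this subsection the samples are drawn from an arbitrary law $Q_G$ on $\{-1,1\}^p$ that depends on $G$. Its marginal on $S$ is denoted by $Q_{G,S}$. Let $\nu$ be an exchangeable law on $\{-1,1\}^k$ with full support and $I(\nu)>0$. The \emph{$R$-clusters} of a set $S$ are the components of the graph on $S$ that joins nodes at distance at most $R$ in $G$.

\begin{condition}[Bethe entropy]\label{cond1}
$\E H(Q_G)\ge pH_1(\nu)-mI(\nu)-o(p)$.
\end{condition}

\begin{condition}[Local factorization]\label{cond2}
There are $\gamma>0$, $\varepsilon_p\to0$ and $1\le R_p=o(\log p)$ such that whp there is a set $W$ of at most $\varepsilon_pp$ nodes with the following properties. For every $k$-set $S$ disjoint from $W$:
\begin{enumerate}
\item[(a)] if $S\in G$, then $Q_{G,S}$ is within $\varepsilon_p$ of $\nu$;
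\item[(b)] if $S\notin G$, then $Q_{G,S}$ is at distance at least $\gamma$ from $\nu$;
\item[(c)] $Q_{G,S}$ is within $\varepsilon_p$ of a law under which the $R_p$-clusters of $S$ are independent.
\end{enumerate}
\end{condition}

\begin{proposition}\label{prop}
Assume Conditions \ref{cond1} and \ref{cond2}. Let $n_*:=(k-1)\log p/I(\nu)$ and fix $\delta\in(0,1)$. If $n\ge(1+\delta)n_*$, some estimator has overlap $1-o(1)$. If $n\le(1-\delta)n_*$, every estimator has overlap $o(1)$.
\end{proposition}

\begin{proof}
Write $I=I(\nu)$ and $H_j=H_j(\nu)$.

\emph{Recovery.} By exchangeability, $H_j$ is concave in $j$. Hence $T_j:=jH_1-H_j$ is convex, with $T_1=0$ and $T_k=I$, and so $T_j\le\frac{j-1}{k-1}I$. If a law $\pi$ is a product over the blocks $A$ of a partition of $[k]$ into $r$ parts, then
\begin{equation}\label{han}
D(\nu\|\pi)\ge\sum_AH_{|A|}-H_k=I-\sum_AT_{|A|}\ge\frac{r-1}{k-1}\,I .
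\end{equation}
By compactness and lower semicontinuity of $D$, there is $\eta\in(0,\gamma/2)$ such that $D(\nu'\|\pi')\ge(1+\delta)^{-1/2}\frac{r-1}{k-1}I$ whenever $\nu'$ is within $\eta$ of $\nu$ and $\pi'$ is within $\eta$ of such a $\pi$.

Use $n=\lceil(1+\delta)n_*\rceil$ samples, and \emph{accept} a $k$-set $S$ if its empirical law is within $\eta$ of $\nu$. Fix $G$ and $W$ as in Condition \ref{cond2}, and consider the sets disjoint from $W$. By (a), each hyperedge is rejected with probability $o(1)$. By the method of types, $S$ is accepted with probability at most
\[
(n+1)^{2^k}\exp\Big(-n\min_{\|\nu'-\nu\|\le\eta}D(\nu'\|Q_{G,S})\Big).
\]
There are at most $p^{r+o(1)}$ sets with $r$ clusters. For $r\ge2$, (c) shows that the expected number accepted is at most $p^{r-(r-1)\sqrt{1+\delta}+o(1)}=o(p)$. For $r=1$ and $S\notin G$, (b) and Pinsker's inequality give the bound $p^{1+o(1)}e^{-n\gamma^2/2}=o(p)$.

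Add to $W$ the nodes of all these misclassified sets. The enlarged set has expected size $o(p)$, and the accepted family agrees with $G$ on the sets that avoid it. The pruning procedure of Lemma \ref{prune} now gives a family $\hat G$ of maximum degree at most $d$ with $\E|\hat G\triangle G|=o(p)$.

\emph{Impossibility.} We show that an estimator with positive overlap would let us compress further samples below their entropy. Let $n\le(1-\delta)n_*$. We may assume that $\hat G$ is a deterministic function of the first $n$ samples. Fix $\delta'>0$ and draw $n':=\lceil(1+\delta')n_*\rceil$ samples in all, denoted by $\mathfrak X=(\bm X^{(1)},\dots,\bm X^{(n')})$.

By the first part, $G$ differs from a function of $\mathfrak X$ in $o(p)$ sets on average, so $H(G\mid\mathfrak X)=o(p\log p)$. By Lemma \ref{graph}, $H(G)=n_*mI+O(p)$. Condition \ref{cond1} therefore gives
\begin{equation}\label{entlow}
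H(\mathfrak X)=H(G)-H(G\mid\mathfrak X)+n'\,\E H(Q_G)\ge n'pH_1-(n'-n_*)mI-o(p\log p).
\end{equation}

Let $F:=\hat G\cap G$. Given the first $n$ samples, $F$ takes at most $2^m$ values. Choose greedily, as a function of $F$, a family $\mathcal M\subseteq F$ of at least $|F|/(kd)$ disjoint sets. Let $q_F$ be the product of $\nu$ on each member of $\mathcal M$ and of the one-site marginal of $\nu$ on each other node. For $i>n$, the law of $\bm X^{(i)}$ given $(G,F)$ is $Q_G$. Since $\log\nu$ is bounded, (a) implies
\[
H(\bm X^{(i)}\mid F)\le-\E\log q_F(\bm X^{(i)})=pH_1-I\,\E|\mathcal M|+o(p).
\]
The same argument with $\mathcal M=\emptyset$ gives $H(\bm X^{(i)})\le pH_1+o(p)$ for $i\le n$. By the chain rule,
\[
H(\mathfrak X)\le n'pH_1+m\log2-(n'-n)I\,\E|\mathcal M|+o(p\log p).
\]
Comparing with \eqref{entlow}, we get $\E|\mathcal M|/m\le\delta'/\delta+o(1)$. As $\delta'$ is arbitrary, $\E|F|=o(p)$.
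\end{proof}

\subsection{The Sample Threshold}
The criterion applies on both sides of the critical point.

\begin{theorem}\label{thm1}
Let $k\ge3$, $d\ge2$, $\beta\ne\beta_c$ and $\delta\in(0,1)$. If $n\ge(1+\delta)c_*(\beta)\log p$, some estimator has overlap $1-o(1)$. If $n\le(1-\delta)c_*(\beta)\log p$, every estimator has overlap $o(1)$.
\end{theorem}

\begin{proof}
If $k$ is even and $\beta>\beta_c$, let $\sigma(\bm x)$ be the sign of $M$, with $\sigma(\bm x):=x_1$ when $M=0$. In all other cases let $\sigma\equiv1$. From now on, $Q_G$ is the law of $\sigma(\bm X)\bm X$ for $\bm X\sim\p_G$. By spin-flip symmetry, $\sigma(\bm X)$ is independent of $(G,\sigma(\bm X)\bm X)$. So samples from $\p_G$ and from $Q_G$ are equivalent for estimating $G$, and the two entropies differ by at most $\log 2$. Lemmas \ref{para} and \ref{ferro} verify Conditions \ref{cond1} and \ref{cond2} with $\nu=\nu_\beta$, and Proposition \ref{prop} applies.
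\end{proof}

\subsection{The Jump at the Critical Point}
We next describe the function $c_*$.

\begin{theorem}\label{thm2}
Let $k\ge3$ and $d\ge 2$.
\begin{enumerate}
\item[(a)] If $d\le k$, then $\beta_c=\infty$. If $d>k$, then $(k\log2-1)/d\le\tanh\beta_c\le2^{k/d}-1$.
\item[(b)] For $\beta<\beta_c$, $c_*(\beta)=(k-1)/(\beta\tanh\beta-\log\cosh\beta)$, which is strictly decreasing. If $d\le k$, it tends to $(k-1)/\log2$ as $\beta\to\infty$.
\item[(c)] If $d>k$, then $c_*(\beta_c+)>c_*(\beta_c-)$. Moreover, for a universal $c>0$,
\[
\frac{c_*(\beta_c+)}{c_*(\beta_c-)}\ge c\,\frac{16^k}{k^2}.
\]
\item[(d)] If $d>k$, then $c_*(\beta)\sim e^{4\beta(d-1)}/(2k\beta)$ as $\beta\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{var}(b). Part (b) holds because $I(\nu_{\beta,0})=\beta t-\log\cosh\beta=\int_0^\beta s\sech^2s\,ds$. For the rest we use the identity
\begin{equation}\label{pyth}
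D(\nu\|\pi^{\otimes k})=I(\nu)+kD(\nu^{(1)}\|\pi),
\end{equation}
where $\nu^{(1)}$ is the one-site marginal of $\nu$ and $\pi$ is any law on $\{-1,1\}$.

(c) Since $f(y)\le(d-1)y^2$ on $[0,1]$, every positive fixed point is at least $1/(d-1)$. As $y(\beta)$ is nondecreasing, it has a limit $y_c>0$ as $\beta\downarrow\beta_c$. Let $\pi$ have mean $y_c$, and put $b:=\ath(y_c^k)>0$. Then $\nu_{\beta_c,y_c}$ is the tilt of $\pi^{\otimes k}$ by $e^{\beta_c\chi}$, and \eqref{pyth} gives
\[
I(\nu_{\beta_c,y_c})\le\int_0^{\beta_c}s\sech^2(b+s)\,ds<I(\nu_{\beta_c,0}).
\]
So there is a jump, and it remains to bound it when $k\ge12$.

For $\beta>\beta_c$ put $\theta:=e^{-2\beta}$ and $z:=\frac{1-y(\beta)}{1+y(\beta)}$. Now let $\pi$ satisfy $\pi(-1)/\pi(1)=z\theta$. A configuration with $j$ minus spins has weight $w_j:=z^j\theta^{\,j\bmod2}$ under $\nu_\beta$, and weight $w_je^{-\ell_j}$ under $\pi^{\otimes k}$, where $\ell_j:=4\beta\lfloor j/2\rfloor$. Let $N,N'\ge1$ be the two total weights. Since $\log(N/N')\ge1-N'/N$,
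\begin{equation}\label{kl}
D(\nu_\beta\|\pi^{\otimes k})=\frac1N\sum_{j\ge2}\binom kjw_j\ell_j-\log\frac N{N'}\le\sum_{j\ge2}\binom kjz^j\big(\ell_j-1+e^{-\ell_j}\big).
\end{equation}
The last bracket is at most $\ell_j^2/2\le4\beta^2j(j-1)$, so $I(\nu_\beta)\le4k^2\beta^2z^2(1+z)^k$.

By (a), $\beta d\ge k\log2-1$. For $k\ge12$ this gives $8k\beta de^{-\beta d}\le8ek^22^{-k}\log2\le\log2$. Lemma \ref{zlem} then yields $z\le2\theta^{d-1}\le1/k$. With $t_c:=\tanh\beta_c$, the function $s^2e^{-4s(d-1)}$ decreases for $s\ge t_c$, and $t_c(d-1)\ge k\log 2-2$. Therefore
\[
I(\nu_\beta)\le16ek^2\beta^2e^{-4\beta(d-1)}\le16e^9k^2t_c^2\,16^{-k}.
\]
On the other hand, $I(\nu_{\beta_c,0})\ge t_c^2/2$ by Pinsker's inequality. This proves (c).

(d) By Lemma \ref{zlem}, as $\beta\to\infty$ we have $z\sim\theta^{d-1}$, and $\nu_\beta^{(1)}$ has odds $z(\theta+O(z))$. Bounding $D$ by the chi-square divergence gives $D(\nu_\beta^{(1)}\|\pi)=O(z^3/\theta)=o(z^2)$. In \eqref{kl}, $N\to1$ and $N-N'=O(z^2)$. So \eqref{pyth} gives $I(\nu_\beta)\sim4\beta\binom k2z^2\sim2k(k-1)\beta e^{-4\beta(d-1)}$.
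\end{proof}

\subsection{The Computational Transition}
A \emph{statistical query algorithm with tolerance $\tau$} adaptively submits functions $g:\{-1,1\}^p\to[-1,1]$, and an oracle returns any number within $\tau$ of $\la g\ra$. Its computation is otherwise unrestricted.

\begin{theorem}\label{thm3}
Let $k\ge3$ and $d\ge2$.
\begin{enumerate}
\item[(a)] Let $\beta<\beta_c$. For any algorithm making $q$ queries with $q/\tau^2=o\big(p^{k/2-1}(\log p)^{-k/2}\big)$, there is a valid oracle for which its overlap is $o(1)$.
\item[(b)] Let $\beta>\beta_c$. There is a constant $\tau>0$ and an algorithm that, given the pair correlations $\la X_uX_v\ra$ to within $\tau$, attains overlap $1-o(1)$ in time $O(p^2)$. In particular, $C\log p$ samples and time $O(p^2\log p)$ suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $U$ be the uniform law. The oracle answers $U[g]$ whenever this is valid, and $\la g\ra$ otherwise. Fix the random seed of the algorithm. If every answer is $U[g]$, the algorithm makes a fixed list of queries and outputs a fixed family $\hat G_0$. By Lemma \ref{variance} and Markov's inequality, all these answers are valid whp. By symmetry, $\E|\hat G_0\cap G|\le m^2/\binom pk=o(p)$.

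(b) Let $\Gamma$ be the graph that joins nodes sharing a hyperedge. By Lemma \ref{ferro}, whp all $u,v$ outside a set of $o(p)$ nodes satisfy
\begin{equation}\label{pair}
\la X_uX_v\ra=\mu^2+(1-\mu^2)\varrho^{\dist(u,v)}+o(1)
\end{equation}
uniformly, for constants $\mu,\varrho\in(0,1)$. Take $\tau:=(1-\mu^2)(\varrho-\varrho^2)/4$, and join $u,v$ if the estimate exceeds $\mu^2+(1-\mu^2)(\varrho+\varrho^2)/2$. Prune this graph by Lemma \ref{prune}, with degree bound $d(k-1)$. This takes time $O(p^2)$, and gives a bounded-degree graph that differs from $\Gamma$ in $o(p)$ edges. Output its $k$-cliques, keeping at most $m$. They differ from the $k$-cliques of $\Gamma$ in $o(p)$ sets. By Lemma \ref{graph}(b), all but $o(p)$ of the latter are hyperedges. The last claim follows from Hoeffding's inequality.
\end{proof}

\subsection{Exact Recovery and General Couplings}
For $k\ge5$ the same phase diagram governs exact recovery. Below $\beta_c$ we can also allow unequal couplings of either sign. Let $\hat\chi_S$ be the empirical mean of $\chi_S$. In the model with $J_e\equiv\beta$, let $c_{\rm ex}(\beta)$ be the infimum of all $c$ such that $\lceil c\log p\rceil$ samples suffice to output $G$ exactly whp.

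\begin{theorem}\label{thm4}
Let $k\ge5$ and $d\ge2$.
\begin{enumerate}
\item[(a)] Fix $0<\alpha\le\beta<\beta_c$. Whp, $G$ is such that the following holds with probability $1-o(1)$, uniformly over all couplings with $\alpha\le|J_e|\le\beta$. If $n\ge9k\log p/\tanh^2\alpha$, then $G$ is the family of $k$-sets with $|\hat\chi_S|\ge\frac12\tanh\alpha$. If also $n\ge C\cosh^2(\beta)\log p$, where $C$ is universal, then
\[
\max_{e\in G}|\ath\hat\chi_e-J_e|\le C\cosh(\beta)\sqrt{\log p/n}+e^{-cp}.
\]
\item[(b)] We have $c_*\le c_{\rm ex}$ for $\beta\neq\beta_c$, and $c_{\rm ex}\le8c_*$ for $\beta<\beta_c$. Moreover,
\[
\lim_{\beta\to\infty}\frac{\log c_{\rm ex}(\beta)}{\beta}=\begin{cases}0,&d\le k,\\4(d-1),&d>k.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{para} and Hoeffding's inequality, some $k$-set is misclassified with probability at most $2p^k\exp(-(1-o(1))n\tanh^2\alpha/8)=o(1)$. Each value of $\chi_e$ has probability at least $1/(5\cosh^2\beta)$. By Chernoff's bound, whp all these $2m$ probabilities are estimated with relative error $O(\cosh(\beta)\sqrt{\log p/n})$. The second claim follows because $\ath\hat\chi_e$ is half the empirical log-odds.

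(b) Theorem \ref{thm1} gives $c_*\le c_{\rm ex}$. The series \eqref{series} below gives $I(\nu_{\beta,0})\le t^2\log2$. So for $\beta<\beta_c$, part (a) yields $c_{\rm ex}\le9k/t^2\le8c_*$. By Theorem \ref{thm2}, it remains to show that $c_{\rm ex}\le C_{k,d}\,e^{4\beta(d-1)}$ when $\theta=e^{-2\beta}\le1/4$. We use a local test in the style of \cite{bms}.

For $T\subseteq[p]\setminus\{u,v\}$ let $g(T):=\p_G(X_u=X_v=-1\mid\bm X_T=\bm 1)$. Suppose that $u,v$ share $j$ hyperedges and that $T$ contains all their other neighbors. Then
\[
g(T)=\frac{\theta^{2(d-j)}}{1+2\theta^d+\theta^{2(d-j)}}.
\]
With $g_0:=\theta^{2d-2}/8$, this is at most $g_0/2$ if $j=0$ and at least $2g_0$ if $j\ge1$. Declare $u,v$ non-adjacent if there is a $T$ with $|T|\le2dk$ such that the empirical version of $g(T')$ is at most $g_0$ for all $T'\supseteq T$ with $|T'|\le4dk$. All correlations are nonnegative by \eqref{hte}, so $\p_G(\bm X_{T'}=\bm1)\ge2^{-4dk}$. By Chernoff's bound and a union bound, $C_{k,d}\,g_0^{-1}\log p$ samples recover $\Gamma$ whp.

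Finally, whp every $k$-clique $S$ of $\Gamma$ is a hyperedge. Suppose not. If some hyperedge $e$ contains three nodes of $S$, these are all joined to a node of $S\setminus e$. Otherwise four nodes of $S$ are joined by six distinct hyperedges. In both cases there is a connected family of $j\le6$ hyperedges whose incidence graph has two independent cycles. It covers at most $(k-1)j-1$ nodes, contrary to Lemma \ref{graph}(c).
\end{proof}

\section{Discussion}\label{sec:disc}
The jump is already large in the smallest case. For $k=3$ and $d=4$, the value $1/\beta_c\approx1.21$ is reported in \cite{franz}. Evaluating \eqref{cstar} numerically there, $c_*$ rises from about $8$ to more than $3000$. The simulations in \cite{lm} use $k=d=3$, which is the largest degree with no transition. They measure the error in the individual couplings. That error grows exponentially in $\beta$ even for one isolated hyperedge, so it is consistent with our finding that the hypergraph itself becomes easier to recover.

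Our results are asymptotic in $p$ for fixed $k,d,\beta$, and they leave out the point $\beta=\beta_c$. We identify the exact constant only for recovery up to $o(p)$ errors. The computational lower bound is for statistical query algorithms, and it exceeds the quadratic upper bound when $k\ge7$.

\appendix

\section{Verification of Conditions \ref{cond1} and \ref{cond2} in the Paramagnetic Phase}\label{app:para}
We use the notation $\E_0$, $\phi_\beta$, $\Phi$, $L$ and the term ``tree-like'' from Appendix \ref{app:tech}. For $F\subseteq G$, let $\partial F$ be the set of nodes covered an odd number of times by $F$. Expanding $e^{J_e\chi_e}=\cosh J_e\,(1+\chi_e\tanh J_e)$ gives
\begin{equation}\label{hte}
\la\chi_S\ra=\frac{Y_S}{Y_\emptyset},\qquad Y_S:=\sum_{F:\,\partial F=S}\ \prod_{e\in F}\tanh J_e .
\end{equation}
When $J_e\equiv\beta$, we have $Z=e^{p\phi_\beta(0)}Y_\emptyset$, with $Y_\emptyset\ge1$ and $0\le Y_S\le Y_\emptyset$.

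\begin{lem}\label{para}
Let $\beta<\beta_c$, and put $J_S:=0$ for $S\notin G$. Whp, for all couplings with $|J_e|\le\beta$ and all nonempty sets $S$ of at most $k$ tree-like nodes,
\[
|\la\chi_S\ra-\tanh J_S|\le e^{-cp}.
\]
If $k\ge5$, the nodes need not be tree-like. For $J_e\equiv\beta$, Conditions \ref{cond1} and \ref{cond2} hold.
\end{lem}

\begin{proof}
Fix $\beta'\in(\beta,\beta_c)$ and put $t':=\tanh\beta'$. By Lemma \ref{var}(a),(c) and Markov's inequality, whp $Y_\emptyset\le p^3$ at coupling $\beta'$. Let $\delta_0$ be as in Lemma \ref{graph}(c). Then for every $S$,
\[
\sum_{\partial F=S,\ |F|>\delta_0p}t^{|F|}\le(t/t')^{\delta_0p}\sum_{\partial F=S}(t')^{|F|}\le(t/t')^{\delta_0p}p^3 .
\]
So the large families contribute an exponentially small amount to every $Y_S$.

If $|F|\le\delta_0p$, then $|\partial F|\ge(k-2.2)|F|$ by Lemma \ref{graph}(c). Thus $\partial F=\emptyset$ forces $F=\emptyset$. For $k\ge5$, $|\partial F|\le k$ forces $|F|\le1$. For any $k\ge3$, it forces $|F|\le3$. Each component of $F$ has nonempty boundary, so $F$ is a forest if the nodes of $\partial F$ are tree-like. A forest with $j\ge1$ hyperedges has at least $(k-2)j+2$ nodes of degree one, so again $|F|\le1$. The estimate now follows from \eqref{hte}.

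Let $J_e\equiv\beta$, and let $W$ be the set of nodes that are not tree-like. For a $k$-set $S$ disjoint from $W$, the law $Q_{G,S}$ is within $o(1)$ of $\nu_{\beta,0}$ if $S\in G$, and of the uniform law otherwise. This is Condition \ref{cond2} with $R_p=1$. Since $Y_\emptyset\ge1$, Lemma \ref{var}(a) and Jensen's inequality give $p^{-1}\E\log Z\to\Phi$ on $(0,\beta_c)$. Condition \ref{cond1} follows from Lemma \ref{var}(d).
\end{proof}

The next lemma shows that in this phase a fixed bounded statistic is almost blind to $G$.

\begin{lem}\label{variance}
If $\beta<\beta_c$ and $|g|\le1$, then $\E(\la g\ra-U[g])^2\le Cp\,(\log p/p)^{k/2}$.
\end{lem}

\begin{proof}
By Lemma \ref{graph}(a) we may work in the configuration model. Let $\bm X,\bm X'$ be independent samples from the same $\p_G$, and let $P$ be their joint law after averaging over $G$. With $\bar g:=g-U[g]$, the quantity to be bounded is $P[\bar g(\bm X)\bar g(\bm X')]\le8\|P-U\otimes U\|$.

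Since $Z\ge e^{p\phi_\beta(0)}$, Lemma \ref{var}(a),(c) gives $P(M=p\mu)\le(pd+1)e^{-cp\mu^2}$. Hence $P[e^{cM^2/p}]\le Cp^2$. The same bound holds for $V:=\sum_vX_vX_v'$, because $0\le\la\chi_S\ra^2\le\la\chi_S\ra$ shows that each even moment of $V$ is at most that of $M$. Put $\eta:=K\sqrt{\log p/p}$, with $K$ a large constant. Outside an event of $P$-probability $O(p^{-k})$, both magnetizations and $V$ are at most $p\eta$ in absolute value.

Fix a pair $(\bm x,\bm x')$ with this property. As $Y_\emptyset\ge1$, the density of $P$ with respect to $U\otimes U$ at this pair is at most
\[
\mathcal R:=\E_0\prod_{e}(1+t\chi_e(\bm x))(1+t\chi_e(\bm x')).
\]
It suffices to prove that $\mathcal R\le1+Cp\eta^k$.

Let $\rho$ be the empirical law of the pairs $(x_v,x'_v)$, which is close to uniform on $\{-1,1\}^2$. The pairs seen in the $pd$ slots are independent draws from $\rho$, conditioned to have empirical law $\rho$. For $\xi\in[-\pi,\pi]^{\{-1,1\}^2}$ with $\xi_{1,1}=0$, and $i,j\in\{0,1\}$, put
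\[
a_{ij}(\xi):=\sum_{s,s'}\rho(s,s')\,s^i(s')^je^{\mathrm i\xi_{s,s'}},\qquad A_0:=a_{00}^k,\qquad A:=a_{00}^k+ta_{10}^k+ta_{01}^k+t^2a_{11}^k .
\]
Fourier inversion in the three free coordinates gives
\[
\mathcal R=\frac{\int A(\xi)^me^{-\mathrm i pd\,\xi\cdot\rho}\,d\xi}{\int A_0(\xi)^me^{-\mathrm i pd\,\xi\cdot\rho}\,d\xi}.
\]
The denominator is $(2\pi)^3$ times the probability that a multinomial vector equals its mean, so it is at least $cp^{-3/2}$. For $(i,j)\ne(0,0)$ we have $|a_{ij}(\xi)|\le\eta+|\xi|$, so $|A-A_0|\le3(\eta+|\xi|)^k$. In particular $A(0)^m=1+o(1)$, because $k\ge3$.

Since $(1\pm t)(1\pm t)\ge(1-t)^2$, both $A$ and $A_0$ are polynomials in the three variables $e^{\mathrm i\xi_{s,s'}}$ with nonnegative coefficients, and their constant and linear coefficients are bounded below. Therefore $|A(\xi)|\le A(0)e^{-c|\xi|^2}$ and $|A_0(\xi)|\le e^{-c|\xi|^2}$. We conclude that
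\[
|\mathcal R-1|\le Cp^{3/2}\int m(\eta+|\xi|)^ke^{-c(m-1)|\xi|^2}d\xi\le Cp\eta^k.\qedhere
\]
\end{proof}

\section{Verification of Conditions \ref{cond1} and \ref{cond2} in the Ferromagnetic Phase}\label{app:ferro}
Throughout this section $\beta>\beta_c$, so $d>k$. Write $\nu=\nu_\beta$, $y=y(\beta)$ and $\mu:=\nu[s_1]\in(0,1)$. The two-site marginal of $\nu$ is proportional to $(1+ty^{k-2}s_1s_2)(1+ys_1)(1+ys_2)$, so its correlation coefficient $\varrho$ lies in $(0,1)$.

Let $\T$ be the infinite $d$-regular $k$-uniform hypertree. Since $y=f(y)$, the usual tree recursion defines a Gibbs measure $\la\cdot\ra_\T$. It is the tree-indexed Markov chain in which every hyperedge has law $\nu$. Along a path the spins form a stationary two-state chain, so
\[
\la X_uX_v\ra_\T=\mu^2+(1-\mu^2)\varrho^{\dist(u,v)}.
\]

For a set $S$ of nodes, let $\Lambda(S)$ be the union of the balls of radius $L$ around them. Let $\la\cdot\ra^+_\Lambda$ be the model on $\Lambda$ with all outside spins equal to $+1$. On $\T$, the recursion gives $\la X_u\ra^+_{\Lambda(\{u\})}=\tanh(d\ath(ty_L^{k-1}))$, where $y_L$ is the $L$-th iterate of $f$ started at $1$. As $f$ is increasing on $[0,1]$, $y_L\downarrow y$. So this magnetization tends to $\mu$, by \eqref{mu}. Lemma \ref{leb} then shows that, uniformly over sets $S$ of at most $k$ nodes of $\T$,
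\begin{equation}\label{treeplus}
\la\chi_A\ra^+_{\Lambda(S)}=\la\chi_A\ra_\T+o(1)\qquad(A\subseteq S).
\end{equation}

\begin{lem}\label{free}
We have $p^{-1}\E\log Z\to\Phi(\beta)$. Moreover, $\sigma(\bm X)M/p\to\mu$ in probability under the joint law of $(G,\bm X)$.
\end{lem}

\begin{proof}
If the nodes of $e$ are tree-like, Lemma \ref{leb} and \eqref{treeplus} give $\la\chi_e\ra\le\la\chi_e\ra^+_{\Lambda(e)}=\nu[\chi]+o(1)$. By Lemmas \ref{graph}(b) and \ref{var}(d), at every $\beta>\beta_c$,
\[
\limsup_{p\to\infty}\ \partial_\beta\big(p^{-1}\E\log Z\big)\le\frac dk\nu[\chi]=\Phi'(\beta).
\]
These derivatives are bounded. Integrate from $\beta$ to $\beta'>\beta$, and use $Z\ge e^{m\beta'}$ at coupling $\beta'$. This gives
\[
\liminf_{p\to\infty}p^{-1}\E\log Z\ge\Phi(\beta)-\Big(\Phi(\beta')-\frac dk\beta'\Big)\ge\Phi(\beta)-H_1(\nu_{\beta'}).
\]
The last term tends to $0$ as $\beta'\to\infty$, by Lemma \ref{zlem}.

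On the other hand, Lemma \ref{var}(a) gives $p^{-1}\log Z\le\Phi(\beta)+o(1)$ whp. As $p^{-1}\log Z$ is bounded, it converges to $\Phi(\beta)$ in mean and in probability. By Lemma \ref{var}(a) again, whp the configurations with $M/p$ at distance at least $\varepsilon$ from the maximizers of $\phi_\beta$ have total weight at most $e^{p(\Phi(\beta)-c_\varepsilon)}$, with $c_\varepsilon>0$. Lemma \ref{var}(c) completes the proof.
\end{proof}

\begin{lem}\label{ferro}
Conditions \ref{cond1} and \ref{cond2} hold. The exceptional set $W$ can be chosen so that \eqref{pair} holds uniformly over $u,v\notin W$.
\end{lem}

\begin{proof}
Condition \ref{cond1} follows from Lemmas \ref{free} and \ref{var}(d). By Lemma \ref{free}, whp $G$ is such that $\sigma M/p=\mu+o(1)$ with $\p_G$-probability $1-o(1)$. Fix such a $G$ that also satisfies Lemma \ref{graph}(b). All $o(1)$ terms below are deterministic and uniform in $S$.

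Let $|S|\le k$ and $\Lambda=\Lambda(S)$, so that $|\Lambda|=o(p)$. We claim that $Q_{G,\Lambda}$ is within $o(1)$ of a mixture of the models on $\Lambda$ with fixed outside spins. For odd $k$ it is exactly such a mixture. For even $k$, let $\sigma'\in\{-1,1\}$ be the sign of the sum of the spins outside $\Lambda$. By spin-flip symmetry, the law of $\sigma'\bm X_\Lambda$ is such a mixture. Also $\sigma'=\sigma$ whenever $|M|>|\Lambda|$, which proves the claim.

Taking $S=\{u\}$, Lemma \ref{leb} gives $Q_G[X_u]\le\mu+o(1)$ for every tree-like $u$. The average of $Q_G[X_u]$ over all $u$ is $\mu+o(1)$. Hence, outside a set $W$ of $o(p)$ nodes, $u$ is tree-like and $Q_G[X_u]=\mu+o(1)$.

Now let $S$ be disjoint from $W$. For $u\in S$, Lemma \ref{leb} gives
\[
Q_G[X_u]-o(1)\le\la X_u\ra^+_{\Lambda(S)}\le\la X_u\ra^+_{\Lambda(\{u\})}=\mu+o(1).
\]
So the one-site means of $Q_G$ and $\la\cdot\ra^+_{\Lambda(S)}$ on $S$ are all $\mu+o(1)$. As $\mu>0$, induction on $|A|$ in Lemma \ref{leb} gives $Q_G[\chi_A]=\la\chi_A\ra^+_{\Lambda(S)}+o(1)$ for all $A\subseteq S$.

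Put $R_p:=2L+1$. No hyperedge meets the balls of two different $R_p$-clusters of $S$, so the clusters are independent under $\la\cdot\ra^+_{\Lambda(S)}$. This is part (c) of Condition \ref{cond2}. The balls of one cluster, together with the hyperedges that meet them, embed in $\T$. By \eqref{treeplus}, each cluster has its law under $\la\cdot\ra_\T$, up to $o(1)$. This gives part (a). It also gives \eqref{pair}, since $\p_G$ and $Q_G$ have the same pair correlations.

Finally, $k$ pairwise adjacent tree-like nodes form a hyperedge. So a $k$-set $S\notin G$ contains two nodes at distance at least $2$. Their pair correlation is smaller than $\nu[s_1s_2]$ by at least $(1-\mu^2)(\varrho-\varrho^2)-o(1)$, which gives part (b).
\end{proof}

\section{Technical Lemmas}\label{app:tech}
In the \emph{configuration model}, $d$ copies of each node are assigned uniformly at random to $pd$ slots, which are grouped into $m$ hyperedges. We write $\E_0$ for its expectation, and count repeated nodes with multiplicity in $\chi_e$ and $\partial F$. Let $L:=\lceil\log\log p\rceil$. A node is \emph{tree-like} if the hyperedges meeting its ball of radius $3kL$ have an acyclic incidence graph. The following facts are standard.

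\begin{lem}\label{graph}
\begin{enumerate}
\item[(a)] $\E Y\le C\,\E_0Y$ for every nonnegative function $Y$ of the hypergraph, and $H(G)=m(k-1)\log p+O(p)$.
\item[(b)] Whp all but $\sqrt p$ nodes are tree-like.
\item[(c)] There is $\delta_0>0$ such that whp every $F\subseteq G$ with $|F|\le\delta_0p$ covers at least $(k-1.1)|F|$ nodes, and hence $|\partial F|\ge(k-2.2)|F|$.
\end{enumerate}
\end{lem}

\begin{proof}
The configuration model is simple with probability bounded away from zero \cite{cfmr}. Each simple hypergraph arises from $m!(k!)^m(d!)^p$ of the $(pd)!$ assignments. This gives (a). Exploring a ball of radius $3kL+1$ reveals $(\log p)^{O(1)}$ slots, so it closes a cycle with probability at most $(\log p)^{O(1)}/p$. This gives (b).

For (c), reveal the slots of $j\le\delta_0p$ given hyperedges one at a time. Each repeats an earlier node with conditional probability at most $2kj/p$. So the probability that some $j$ hyperedges have more than $1.1j$ repeats is at most
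\[
\binom mj2^{kj}(2kj/p)^{1.1j}\le\big(C(j/p)^{0.1}\big)^j.
\]
For small $\delta_0$ the sum over $1\le j\le\delta_0p$ is $o(1)$. Lastly, if $F$ covers $N$ nodes, then at least $2N-k|F|$ of them are covered exactly once.
\end{proof}

For $\mu\in[-1,1]$, let $\phi_\beta(\mu)$ be the maximum of $B_\beta(\nu)$ over exchangeable $\nu$ with $\nu[s_1]=\mu$. Let $\Phi(\beta):=\max_\mu\phi_\beta(\mu)$, and let $Z(\mu)$ be the contribution to $Z$ of the configurations with $M=p\mu$. Note that
\begin{equation}\label{B2}
B_\beta(\nu)=(1-d)H_1(\nu)+\frac dk\big(H_k(\nu)+\beta\nu[\chi]\big).
\end{equation}
By the Gibbs variational principle, for $|\mu|<1$ the maximum is attained only at the law $\nu_{\beta,y}$ with mean $\mu$. This mean is an increasing bijection of $(-1,1)$ as a function of $y$. With $a:=\ath y$ and $h:=\ath(ty^{k-1})$, summing out $k-1$ spins gives
\begin{equation}\label{mu}
\mu=\tanh(a+h).
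\end{equation}
In particular $\phi_\beta(0)=\log2+\frac dk\log\cosh\beta$, and $\beta_c$ is the supremum of those $\beta$ for which $\phi_\beta\le\phi_\beta(0)$ on $[0,1]$.

\begin{lem}\label{var}
\begin{enumerate}
\item[(a)] $\E_0Z(\mu)\le(pd+1)e^{p\phi_\beta(\mu)}$.
\item[(b)] If $d\le k$, then $\beta_c=\infty$. If $d>k$, then $(k\log2-1)/d\le\tanh\beta_c\le2^{k/d}-1$.
\item[(c)] If $\beta<\beta_c$, then $\phi_\beta(\mu)\le\phi_\beta(0)-c\mu^2$ on $[-1,1]$. If $\beta>\beta_c$, then $y(\beta)>0$, and the only maximizers of $\phi_\beta$ are $\nu_\beta[s_1]$ and, for even $k$, its negative.
\item[(d)] For $\beta\ne\beta_c$, $\Phi'(\beta)=\frac dk\nu_\beta[\chi]$. If $p^{-1}\E\log Z\to\Phi$ in a neighborhood of $\beta$, then Condition \ref{cond1} holds with $\nu=\nu_\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The case $|\mu|=1$ is immediate. Otherwise let $\nu=\nu_{\beta,y}$ have mean $\mu$. There are at most $e^{pH_1(\nu)}$ configurations with $M=p\mu$. For each of them, the spins in the slots are uniform over the sequences with sum $pd\mu$, and there are at least $e^{pdH_1(\nu)}/(pd+1)$ such sequences. Their total weight is at most
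\[
e^{-apd\mu}\Big(\sum_{\bm s}e^{\beta\chi(\bm s)+a\sum_is_i}\Big)^m=e^{m(H_k(\nu)+\beta\nu[\chi])}.
\]
Now use \eqref{B2}.

(b) Let $\nu$ have mean $\mu$, and put
\begin{equation}\label{series}
D_1:=\log2-H_1(\nu)=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}.
\end{equation}
By \eqref{B2}, $B_\beta(\nu)-\phi_\beta(0)=(d-1)D_1-\frac dkD(\nu\|\nu_{\beta,0})$. Any $k-1$ coordinates of $\nu_{\beta,0}$ are independent and uniform, so $D(\nu\|\nu_{\beta,0})\ge(k-1)D_1$. Hence $B_\beta(\nu)-\phi_\beta(0)\le(\frac dk-1)D_1$, and $\beta_c=\infty$ if $d\le k$.

Let $d>k$. The upper bound follows from $\phi_\beta(1)-\phi_\beta(0)=\frac dk\log(1+t)-\log2$. For the lower bound, apply the variational principle relative to the product of the marginals of $\nu$. It gives $\beta\nu[\chi]-I(\nu)\le\log\cosh\beta+\log(1+t\mu^k)$, and so $B_\beta(\nu)-\phi_\beta(0)\le\frac dkt|\mu|^k-D_1$. The terms of \eqref{series} with $2j\le k$ give $D_1\ge(\log2-1/k)|\mu|^k$. Thus $0$ is a maximizer whenever $dt\le k\log2-1$.

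(c) Differentiating \eqref{B2} and using \eqref{mu}, we get
\[
\phi_\beta'(\mu)=(d-1)(a+h)-da=(d-1)h-a,
\]
which has the sign of $f(y)-y$. If $k$ is even, $\phi_\beta$ is even. If $k$ is odd, it is strictly increasing on $[-1,0]$. It is strictly decreasing near $\mu=1$, and $\phi_\beta'(\mu)=-\mu+O(\mu^2)$ near $0$ because $k\ge3$. For $\mu\in(0,1)$, the envelope theorem gives
\[
\partial_\beta\big(\phi_\beta(\mu)-\phi_\beta(0)\big)=\frac dk\big(\tanh(\beta+\ath y^k)-t\big)>0 .
\]
So $0$ is the unique maximizer for $\beta<\beta_c$, and the quadratic bound follows.

Let $\beta>\beta_c$, so that $d>k$. The function $\psi(s):=\log f(e^s)-s$ on $(-\infty,0]$ has derivative
\[
\psi'(s)=(k-1)(d-1)\frac{\sinh 2h}{\sinh(2(d-1)h)}-1\qquad(y=e^s),
\]
which is strictly decreasing. Also $\psi$ is negative near both ends. It is positive somewhere, since $0$ is not a maximizer. Hence $f(y)-y$ has exactly two zeros in $(0,1)$, with sign pattern $-,+,-$. The maximizer corresponds to the larger zero.

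(d) The function $\Phi$ is a maximum of affine functions of $\beta$ over a compact set, and by (c) all maximizers have the same value of $\nu[\chi]$. This gives the derivative. Since $p^{-1}\E\log Z$ is convex in $\beta$, its derivative converges to $\Phi'(\beta)$. As $H(\p_G)=\log Z-\beta\,\partial_\beta\log Z$, we obtain $p^{-1}\E H(\p_G)\to\Phi(\beta)-\beta\Phi'(\beta)=H_1(\nu_\beta)-\frac dkI(\nu_\beta)$.
\end{proof}

\begin{lem}\label{zlem}
Let $\beta>\beta_c$, $\theta:=e^{-2\beta}$ and $z:=\frac{1-y(\beta)}{1+y(\beta)}$. There is $r\in[\theta,\theta+kz]$ such that $z=r^{d-1}$ and $\nu_\beta(s_1=-1)/\nu_\beta(s_1=1)=zr$. If $8k\beta de^{-\beta d}\le\log2$, then $z\le2\theta^{d-1}$. In particular, $z\sim\theta^{d-1}$ as $\beta\to\infty$.
\end{lem}

\begin{proof}
In the variables $\zeta=e^{-2a}$ and $r=e^{-2h}$, the equation $y=f(y)$ reads $\zeta=r(\zeta)^{d-1}$, where
\[
r(\zeta)=\frac{\theta+w}{1+\theta w},\qquad w=\tanh\big((k-1)\ath\zeta\big)\le k\zeta .
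\]
Our $z$ is the smallest solution, and the odds are given by \eqref{mu}. We have $0\le r(\zeta)-\theta\le(1-\theta^2)k\zeta$. Put $\zeta_0:=2\theta^{d-1}$, which is less than $1$ because $\beta d>1$ by Lemma \ref{var}(b). Using $1-\theta^2\le4\beta$ and $d\ge4$, the hypothesis gives
\[
r(\zeta_0)^{d-1}\le\theta^{d-1}\exp\big(8k\beta d\,\theta^{d-2}\big)\le\theta^{d-1}\exp\big(8k\beta de^{-\beta d}\big)\le\zeta_0 .
\]
Since $r(0)>0$, there is a solution in $(0,\zeta_0]$. Finally, $r/\theta=1+O(\theta^{d-2})$ as $\beta\to\infty$.
\end{proof}

The next inequality is due to Lebowitz \cite{leb}. We include its proof by duplicated spins.

\begin{lem}\label{leb}
Let $\Lambda$ be finite, and let $\la\cdot\ra'$ be any mixture of the models on $\Lambda$ with fixed outside spins. Put $\Delta_A:=\la\chi_A\ra^+_\Lambda-\la\chi_A\ra'$. Then for $A\subseteq\Lambda$ and $u\in\Lambda\setminus A$,
\[
\Delta_A\ge0,\qquad\la X_u\ra^+_\Lambda\,\Delta_{A\cup\{u\}}\le\Delta_A+\Delta_{\{u\}}.
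\]
In particular, $\la\chi_A\ra^+_\Lambda$ is nonincreasing in $\Lambda$.
\end{lem}

\begin{proof}
By linearity it suffices to treat one boundary condition. Draw $\bm x$ from $\la\cdot\ra^+_\Lambda$ and, independently, $\bm x'$ from $\la\cdot\ra'$. Put $\omega_v:=x_vx'_v$. For any function $g\ge0$, the expectation of $(\chi_A(\bm x)-\chi_A(\bm x'))g(\bm\omega)$ is a positive multiple of
\[
\sum_{\bm\omega}g(\bm\omega)(1-\chi_A(\bm\omega))\sum_{\bm x}\chi_A(\bm x)\exp\Big(\beta\sum_{e:\,e\cap\Lambda\neq\emptyset}\big(1\pm\chi_{e\cap\Lambda}(\bm\omega)\big)\chi_{e\cap\Lambda}(\bm x)\Big),
\]
where the signs come from the boundary condition. The inner sum is nonnegative, as one sees by expanding the exponential. Taking $g=1$ gives $\Delta_A\ge0$. Taking $g=1-\omega_u$ gives $\Delta_A\ge\la X_u\ra^+_\Lambda\Delta_{A\cup\{u\}}-\la\chi_{A\cup\{u\}}\ra^+_\Lambda\Delta_{\{u\}}$.
\end{proof}

\begin{lem}\label{prune}
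Let $\mathcal A,\mathcal B$ be families of $j$-subsets of $[p]$ that agree on the sets disjoint from $W$, and let $\mathcal B$ have maximum degree at most $b$. From $\mathcal A$ and $b$ alone, one can compute a family $\mathcal A'$ of maximum degree at most $b$ with $|\mathcal A'\triangle\mathcal B|\le C_{j,b}|W|$.
\end{lem}

\begin{proof}
While some node lies in more than $b$ surviving members of $\mathcal A$, choose $b+1$ of them, and delete all their nodes and every set containing one of these nodes. Let $\mathcal A'$ be what survives. One of the chosen sets is not in $\mathcal B$, so each step deletes a new node of $W$. Thus at most $j(b+1)|W|$ nodes are deleted. Every member of $\mathcal A'\triangle\mathcal B$ contains a deleted node or a node of $W$, and both families have degree at most $b$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{anand} Anandkumar, A., Tan, V.Y.F., Huang, F. and Willsky, A.S. (2012), \textit{High-dimensional structure estimation in Ising models: Local separation criterion}, Annals of Statistics 40.

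\bibitem{bm} Bento, J. and Montanari, A. (2009), \textit{Which graphical models are difficult to learn?}, arXiv:0910.5761.

\bibitem{bresler} Bresler, G. (2015), \textit{Efficiently learning Ising models on arbitrary graphs}, STOC.

\bibitem{bms} Bresler, G., Mossel, E. and Sly, A. (2008), \textit{Reconstruction of Markov random fields from samples: Some observations and algorithms}, APPROX--RANDOM.

\bibitem{ct} Cluzeau, M. and Tillich, J.-P. (2008), \textit{On the code reverse engineering problem}, ISIT.

\bibitem{cfmr} Cooper, C., Frieze, A., Molloy, M. and Reed, B. (1996), \textit{Perfect matchings in random $r$-regular, $s$-uniform hypergraphs}, Combinatorics, Probability and Computing 5.

\bibitem{dm} Dembo, A. and Montanari, A. (2010), \textit{Ising models on locally tree-like graphs}, Annals of Applied Probability 20.

\bibitem{dms} Dembo, A., Montanari, A. and Sun, N. (2013), \textit{Factor models on locally tree-like graphs}, Annals of Probability 41.

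\bibitem{fgrvx} Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017), \textit{Statistical algorithms and a lower bound for detecting planted cliques}, Journal of the ACM 64.

\bibitem{franz} Franz, S., M\'ezard, M., Ricci-Tersenghi, F., Weigt, M. and Zecchina, R. (2001), \textit{A ferromagnet with a glass transition}, arXiv:cond-mat/0103026.

\bibitem{gmm} Gaitonde, J., Moitra, A. and Mossel, E. (2024), \textit{Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics}, arXiv:2409.05284.

\bibitem{gsxy} Gaudio, J., Sandon, C., Xu, J. and Yang, D. (2025), \textit{Phase transitions in planted $k$-factor recovery}, arXiv:2503.08984.

\bibitem{hkm} Hamilton, L., Koehler, F. and Moitra, A. (2017), \textit{Information theoretic properties of Markov random fields, and their algorithmic applications}, arXiv:1705.11107.

\bibitem{kearns} Kearns, M. (1998), \textit{Efficient noise-tolerant learning from statistical queries}, Journal of the ACM 45.

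\bibitem{km} Klivans, A. and Meka, R. (2017), \textit{Learning graphical models using multiplicative weights}, arXiv:1706.06274.

\bibitem{kumar} Kumar, T.A., Zou, Y., Negari, A.-R., Melko, R.G. and Hsieh, T.H. (2026), \textit{Unlearnable phases of matter}, arXiv:2602.11262.

\bibitem{leb} Lebowitz, J.L. (1977), \textit{Coexistence of phases in Ising ferromagnets}, Journal of Statistical Physics 16.

\bibitem{lm} Liu, T. and Mukherjee, S. (2023), \textit{Interaction screening and pseudolikelihood approaches for tensor learning in Ising models}, arXiv:2310.13232.

\bibitem{lmb} Liu, T., Mukherjee, S. and Biswas, R. (2023), \textit{Tensor recovery in high-dimensional Ising models}, arXiv:2304.00530.

\bibitem{mms} Montanari, A., Mossel, E. and Sly, A. (2012), \textit{The weak limit of Ising models on locally tree-like graphs}, Probability Theory and Related Fields 152.

\bibitem{mnssz} Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023), \textit{Sharp thresholds in inference of planted subgraphs}, COLT.

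\bibitem{nwz} Niles-Weed, J. and Zadik, I. (2020), \textit{The all-or-nothing phenomenon in sparse tensor PCA}, NeurIPS.

\bibitem{rxz} Reeves, G., Xu, J. and Zadik, I. (2019), \textit{The all-or-nothing phenomenon in sparse linear regression}, COLT.

\bibitem{rv} Risteski, A. and Vuong, T.-D. (2026), \textit{A computational phase transition for learning-to-sample from Ising models}, arXiv:2605.24752.

\bibitem{sw} Santhanam, N.P. and Wainwright, M.J. (2012), \textit{Information-theoretic limits of selecting binary graphical models in high dimensions}, IEEE Transactions on Information Theory 58.

\bibitem{vuffray} Vuffray, M., Misra, S., Lokhov, A.Y. and Chertkov, M. (2016), \textit{Interaction screening: Efficient and sample-optimal learning of Ising models}, arXiv:1605.07252.

\end{thebibliography}

\end{document}
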